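# One Layer, One Level: The Exact Complexity of Interpreting Neural Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow neural networks are commonly held to be easier to interpret than deep ones. Barceló, Monet, Pérez and Subercaseaux made this belief formal for networks whose weights have logarithmically many digits. They showed that the minimum-change query for $3t+3$ layers lies between levels $t$ and $3t+7$ of the $\mathrm{W(Maj)}$-hierarchy. We close this gap: for every $t\ge2$, the query for $t$ layers is $\mathrm{W(Maj)}[t]$-*complete*. Hardness already holds when all weights and biases belong to $\{-1,0,1\}$. Thus a single additional layer makes these networks strictly less interpretable precisely when the two corresponding levels differ. For arbitrary rational weights, we prove completeness for the same level under randomized reductions, and membership in the next level under deterministic ones. All of these results also hold for sufficient reasons, parameterized by the number of features left undefined. The proofs rest on a normalization theorem for the hierarchy that loses no levels, and which also shows that Max $k$-Coverage is $\mathrm{W(Maj)}[2]$-complete.

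## 1 Introduction

Picture a town where market stalls are allocated by a neural network that reads a long yes/no questionnaire. A baker is turned down and asks why. The clerk might reply in two ways:

1. *Had you answered these three questions differently, the stall would be yours.*
2. *Do not worry about these five questions. Given your other answers, nothing you wrote there could have changed the outcome.*

The town is now offered two upgrades for its network: more digits in each weight, or one more layer. Which of them makes the clerk's replies harder to compute?

Barceló, Monet, Pérez and Subercaseaux [4] proposed to compare classes of models by the complexity of such *explainability queries*. Their comparison of decision diagrams, perceptrons and multilayer perceptrons (MLPs) rests on matching upper and lower bounds. Their comparison of shallow and deep MLPs leaves a gap. It concerns the first kind of reply, the *minimum change required*, with the number of changes as the parameter. For *restricted* MLPs (rMLPs), whose weights have logarithmically many digits, they prove that the query for $3t+3$ layers is $\mathrm{W(Maj)}[t]$-hard and belongs to $\mathrm{W(Maj)}[3t+7]$. If the hierarchy is strict, this separates $3t+3$ layers from $9t+27$ layers [4, Propositions 11 and 12]. The smallest case is 6 layers against 36.

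**Our contributions.** We show that the level equals the number of layers. For every $t\ge2$, the queries behind both replies are $\mathrm{W(Maj)}[t]$-complete for rMLPs with $t$ layers. Under the hypothesis used in [4], two layers are therefore more interpretable than three, three more than four, and so on. Each of these separations is in fact equivalent to the separation of the corresponding levels.

Precision matters much less than depth. The lower bound needs only the numbers $-1$, $0$ and $1$, and the upper bound extends to arbitrary rational weights if the reduction may use randomness.

Our main tool is a normalization theorem: majority circuits of depth $t$ already capture $\mathrm{W(Maj)}[t]$, and so do monotone circuits that have one layer of disjunctions below $t-1$ layers of unweighted thresholds. The normalization in [4] needs depth $3t+3$. In particular, Max $k$-Coverage is complete for the second level. This answers the request of Bredereck et al. [7, Key question 8] for accessible complete problems for the hierarchy.

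Sections 2 and 3 give the setting and the main theorems. Section 4 treats restricted weights and Section 5 unrestricted ones. Section 6 discusses earlier work and what remains open. The body contains proof sketches, and the appendix contains the complete proofs.

## 2 A framework to compare depths

We work in the framework of [4].

**Models and instances.** A *model* represents a function $\mathcal M:\{0,1\}^n\to\{0,1\}$, whose arguments are called *instances*. A *partial instance* may also have undefined components, written $\bot$. Its *completions* are the instances obtained by filling these in. A *sufficient reason* for $\boldsymbol x$ is a partial instance that has $\boldsymbol x$ as a completion and all of whose completions are classified like $\boldsymbol x$.

**Reductions.** An *fpt-reduction* maps an input $I$ with parameter $k$ to an equivalent input with parameter at most $g(k)$, in time $f(k)|I|^{O(1)}$, where $f$ and $g$ are computable. A *randomized fpt-reduction* obeys the same bounds, may use random bits, and produces an equivalent input with probability at least $2/3$. Reductions are deterministic unless we say otherwise. Depths are always fixed, and exponents of polynomials may depend on them.

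**Complexity classes.** A *majority circuit* has only gates that output 1 when more than half of their incoming wires carry 1. Parallel wires are allowed, but constants and negations are not. A gate is *large* if its fan-in exceeds 3, and *small* otherwise. The *weft* of a circuit is the largest number of large gates on a path.

Let $M_{t,d}$ be the class of majority circuits of weft at most $t$ and depth at most $d$. The problem $\mathrm{WCS}(M_{t,d})$ asks whether such a circuit accepts an assignment of *weight* $k$, that is, with exactly $k$ ones. Its parameter is $k$. The class $\mathrm{W(Maj)}[t]$ consists of the problems that fpt-reduce to $\mathrm{WCS}(M_{t,d})$ for some constant $d$. It contains $\mathrm W[t]$, with equality for $t=1$ [9, 10].

**Complexity-based interpretability.** We write $Q(\mathcal C)$ for the query $Q$ on models from the class $\mathcal C$. The parameterized form of the definition in [4] is the following.

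**Definition 1.** A class $\mathcal C_1$ is *strictly more c-interpretable* than $\mathcal C_2$ with respect to $Q$ if there are complexity classes $\mathcal K_1\subsetneq\mathcal K_2$, closed under fpt-reductions, such that $Q(\mathcal C_1)\in\mathcal K_1$ and $Q(\mathcal C_2)$ is $\mathcal K_2$-hard.

## 3 Models, queries and main results

### 3.1 Specific models

An MLP with $t$ layers has rational weights and biases, written in binary. Starting from $\boldsymbol h^{(0)}=\boldsymbol x$, it computes

$$\boldsymbol h^{(\ell)}=f^{(\ell)}\big(\boldsymbol h^{(\ell-1)}\boldsymbol W^{(\ell)}+\boldsymbol b^{(\ell)}\big),\qquad \ell=1,\dots,t.$$

The arguments of $f^{(\ell)}$ are the *pre-activations* of layer $\ell$. The $t-1$ hidden layers use $\operatorname{relu}(s)=\max(0,s)$. The last layer is a single neuron that uses $\operatorname{step}(s)=[s\ge0]$. Here and below, $[P]$ is 1 if the statement $P$ holds and 0 otherwise.

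We consider three classes, $\mathrm{Tern}_t\subseteq\mathrm{rMLP}_t\subseteq\mathrm{MLP}_t$:

- $\mathrm{MLP}_t$ contains all MLPs with $t$ layers.
- $\mathrm{rMLP}_t$ is the restricted class of [4]. Every weight and bias has the form $a/10^e$, for integers $a$ and $e\ge0$ with $|a|,10^e\le N^c$. Here $N$ is the number of neurons, inputs included, and $c$ is any fixed constant.
- $\mathrm{Tern}_t$ contains the *ternary* networks, whose weights and biases lie in $\{-1,0,1\}$.

### 3.2 Specific queries

> **Problem:** MinimumChangeRequired (MCR)
> **Input:** A model $\mathcal M$, an instance $\boldsymbol x$, and the parameter $k$
> **Output:** Yes, if flipping at most $k$ components of $\boldsymbol x$ can change its classification

> **Problem:** DualMinimumSufficientReason (DMSR)
> **Input:** A model $\mathcal M$, an instance $\boldsymbol x$, and the parameter $k$
> **Output:** Yes, if $\boldsymbol x$ has a sufficient reason with at least $k$ undefined components

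The second query is the minimum sufficient reason query of [4], parameterized by the number of undefined components. With the number of *defined* components as the parameter, the problem is coNP-hard already for two layers and parameter 0, because it can express that a DNF formula is a tautology.

### 3.3 Main interpretability theorems

From now on, $t\ge2$ and $Q$ is either MCR or DMSR.

**Theorem 2.** *The problems $Q(\mathrm{rMLP}_t)$ and $Q(\mathrm{Tern}_t)$ are $\mathrm{W(Maj)}[t]$-complete.*

For $t=1$ both queries take polynomial time [4, Propositions 5 and 6], so every fixed depth is now classified. The next theorem removes the restriction on the weights.

**Theorem 3.** *The problem $Q(\mathrm{MLP}_t)$ is $\mathrm{W(Maj)}[t]$-hard and has a randomized fpt-reduction to $Q(\mathrm{Tern}_t)$. It also belongs to $\mathrm{W(Maj)}[t+1]$.*

Both theorems are unconditional. They give the following comparisons.

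**Theorem 4.** *With respect to $Q$:*

1. *$\mathrm{rMLP}_t$ is strictly more c-interpretable than $\mathrm{rMLP}_{t+1}$ if and only if $\mathrm{W(Maj)}[t]\ne\mathrm{W(Maj)}[t+1]$. The same holds with $\mathrm{Tern}_{t+1}$ in place of $\mathrm{rMLP}_{t+1}$.*
2. *If $\mathrm{W(Maj)}[t+1]\ne\mathrm{W(Maj)}[t+2]$, then $\mathrm{MLP}_t$ is strictly more c-interpretable than $\mathrm{Tern}_{t+2}$, and hence than $\mathrm{MLP}_{t+2}$.*
3. *If some problem in $\mathrm{W(Maj)}[t+1]$ has no randomized fpt-reduction to any problem in $\mathrm{W(Maj)}[t]$, then $\mathrm{MLP}_t$ is strictly more c-interpretable than $\mathrm{Tern}_{t+1}$, and hence than $\mathrm{MLP}_{t+1}$.*

## 4 The complexity of the queries at fixed depth

| Networks with $t$ layers | Hard for level | Contained in level |
|---|---|---|
| Restricted, by [4] (MCR, $t=6,9,\dots$) | $t/3-1$ | $t+4$ |
| Restricted or ternary | $t$ | $t$ |
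| Unrestricted | $t$ | $t+1$, and $t$ under randomized reductions |

*Table 1: Earlier and new bounds in the $\mathrm{W(Maj)}$-hierarchy.*

Direct translations between networks and circuits spend layers on negations, small gates and consistency checks. We avoid this cost by passing through a language in which these operations are free.

### 4.1 Normalizing the hierarchy

Let $z_1,\dots,z_k$, with $k\ge1$, be variables that range over explicitly listed, nonempty finite domains.

- A *level-0 test* is an expression $[z_j\in A]$, where $A$ is a subset of the domain of $z_j$.
- A *level-$\ell$ form* is a sum $F=\sum_i a_iT_i$, where the $a_i$ are integers and the $T_i$ are level-$\ell$ tests.
- A *level-$(\ell+1)$ test* is an expression $[F=0]$, where $F$ is a level-$\ell$ form.

Expressions are written out as trees. Their coefficients are in unary, unless we call the expression *binary*.

> **Problem:** $\mathrm{Zero}(t)$
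> **Input:** A level-$t$ test $T$, with the number of variables as the parameter
> **Output:** Yes, if $T(\boldsymbol z)=1$ for some $\boldsymbol z$

A *coverage circuit* of depth $\ell$ has $\ell$ layers of gates above its inputs, with one gate in the last layer. Each gate reads $m\ge0$ nodes of the preceding layer and has a threshold $\theta\in\{0,\dots,m+1\}$. It outputs 1 when at least $\theta$ of these nodes do. Gates in the first layer must have $\theta=1$, so they are disjunctions of inputs.

> **Problem:** $\mathrm{Cover}(t)$
> **Input:** A coverage circuit of depth $t$ with $n$ inputs, and the parameter $k\in\{1,\dots,n\}$
> **Output:** Yes, if the circuit accepts an assignment of weight $k$

By monotonicity, one may equally ask for weight at most $k$. The problem $\mathrm{Cover}(2)$ is Max $k$-Coverage: the inputs are sets, the first-layer gates are elements, and we ask whether $k$ sets can cover $\theta$ elements.

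**Proposition 5.** *The problems $\mathrm{Zero}(t)$, $\mathrm{Cover}(t)$ and $\mathrm{WCS}(M_{t,t})$ are $\mathrm{W(Maj)}[t]$-complete.*

*Proof sketch.* For every $d$ we give reductions

$$\mathrm{WCS}(M_{t,d})\longrightarrow\mathrm{Zero}(t)\longrightarrow\mathrm{Cover}(t)\longrightarrow\mathrm{WCS}(M_{t,t}).$$

In the first, small gates cost nothing, because a Boolean function of boundedly many level-$(\ell-1)$ forms is a level-$\ell$ form. At the output we guess the values of the relevant forms and check all guesses with one sum of squares.

The second reduction must turn equations with many possible values into plain disjunctions, without using an extra layer. We cover the set on which a level-0 form is nonzero by product sets, so that all its points are covered almost equally often. The complement of a product set is a disjunction, and the threshold in the next layer absorbs the error.

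The third reduction pads thresholds into majorities. ∎

### 4.2 Hardness for ternary networks

**Proposition 6.** *The problem $\mathrm{Cover}(t)$ fpt-reduces to $Q(\mathrm{Tern}_t)$.*

*Proof sketch.* Every gate below the output is a difference of two ReLU neurons. For disjunctions, these neurons are ternary. Larger weights occur only on connections that leave hidden neurons, and we remove them by duplicating those neurons. ∎

### 4.3 Membership for restricted networks

**Proposition 7.** *The problem $Q(\mathrm{rMLP}_t)$ fpt-reduces to $\mathrm{Zero}(t)$.*

*Proof sketch.* The variables name the chosen features. After scaling, every pre-activation is an integer of polynomial magnitude. A ReLU can then be expanded over the possible values of its argument, at the cost of one level. ∎

Propositions 5, 6 and 7, with the inclusion $\mathrm{Tern}_t\subseteq\mathrm{rMLP}_t$, prove Theorem 2.

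## 5 Results for MLPs with unrestricted weights

With unrestricted weights, the range of a pre-activation is too large to enumerate. Let $\mathrm{BinZero}(t)$ be the problem $\mathrm{Zero}(t)$ for binary tests.

**Proposition 8.** *The problem $Q(\mathrm{MLP}_t)$ fpt-reduces to $\mathrm{BinZero}(t)$.*

*Proof sketch.* An inequality splits into polynomially many mutually exclusive equations, according to the precision at which it first becomes visible. We apply this to $\operatorname{relu}(P)=P\cdot[P\ge1]$. At the output neuron we guess which equation holds. ∎

**Proposition 9.** *The problem $\mathrm{BinZero}(t)$ has a randomized fpt-reduction to $\mathrm{Zero}(t)$, and an fpt-reduction to $\mathrm{Zero}(t+1)$.*

*Proof sketch.* We evaluate every equation modulo a small prime. For each assignment, few primes cause an error. Hence $k+1$ random primes suffice for a union bound over all assignments, and the $k+1$ resulting checks can be merged without a new level. Alternatively, one new level can take a vote among polynomially many primes. ∎

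By Proposition 5 and Theorem 2, $\mathrm{Zero}(t)$ reduces to $Q(\mathrm{Tern}_t)$, and $\mathrm{Zero}(t+1)$ belongs to $\mathrm{W(Maj)}[t+1]$. Propositions 8 and 9 therefore give both upper bounds in Theorem 3. Hardness is inherited from $\mathrm{Tern}_t$.

## 6 Discussion and concluding remarks

**Related work.** The closest results are Propositions 11 and 12 of [4], and we know of no later improvement of their bounds. Subsequent work includes parameterized classifications for decision trees, decision lists, decision diagrams and their ensembles [18], and further hardness results for counterfactual explanations [3].

The $\mathrm{W(Maj)}$-hierarchy is due to Fellows et al. [9, 10]. Max $k$-Coverage was known to be $\mathrm W[2]$-hard and to lie in $\mathrm{W[P]}$ [6, 19]. It is sometimes described as $\mathrm W[2]$-complete (for example in [15]). By Proposition 5, its membership in $\mathrm W[2]$ is equivalent to $\mathrm W[2]=\mathrm{W(Maj)}[2]$.

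Several of our ingredients are known:

- Variables that stand for small sets of inputs go back to Downey and Fellows [8].
- Padding majority gates with dummy inputs comes from [10]. We take the rescaling of networks and the two-ReLU threshold gadget from [4].
- Expanding symmetric gates into sums of thresholds, and merging several such gates, are classical techniques [5, 13].
- Hansen and Podolskii [14] showed that exact thresholds are closed under conjunction, and decomposed thresholds into disjoint exact thresholds. Williams [21] applied this decomposition to ReLUs.
- Abboud, Lewi and Williams [1] used guessed sums, squaring and random primes to relate $k$-SUM to Clique.
- The deterministic half of Proposition 9 adapts the removal of large weights from threshold circuits at the cost of one layer [11, 12]. See also Maass [17] for analog networks.
- Lemma 12 combines linear hashing, as in communication protocols for addition [20], with a small-bias space of the powering type [2].

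Lohrey [16] expresses an equation in $k$ chosen summands as a conjunction of positive clauses. In our setting that conjunction would occupy a layer, which the nearly uniform cover of Lemma 12 saves.

**Limitations.** For unrestricted weights we have not proved membership in $\mathrm{W(Maj)}[t]$ under deterministic reductions. A similar gap exists for parameterized subset sum with binary numbers, which lies in $\mathrm W[2]$ and has a randomized reduction to a problem in $\mathrm W[1]$ [1, 16]. The separations in Theorem 4 are conditional, although item 1 shows that for rMLPs the hypothesis cannot be weakened. Finally, our results concern worst-case inputs with Boolean features. They do not measure how useful an explanation is to a person.

## 7 Broader impact

These results classify families of networks, and should not be used as evidence that a particular trained network can or cannot be explained.

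---

# Appendix

- **Appendix A** establishes the rules for computing with tests and forms.
- **Appendices B to F** prove Propositions 5 to 9, in order.
- **Appendix G** proves Theorem 4.

## Appendix A. Computing with tests and forms

For a form $F=\sum_i a_iT_i$, put $\|F\|=\sum_i|a_i|$. Then $|F(\boldsymbol z)|\le\|F\|$ for all $\boldsymbol z$.

The constant 1 is a test of every level. At level 0 we take $A$ to be the whole domain, and at higher levels we take $[0=0]$. Since $T=[T-1=0]$ for every test $T$, tests and forms can be lifted to higher levels. We do so without comment. An integer function of one variable is a level-0 form, because $w(z_j)=\sum_v w(v)[z_j=v]$.

For $\ell\ge1$, a *level-$\ell$ condition* is an expression $[(F_1,\dots,F_c)\in R]$. Here the $F_i$ are unary level-$(\ell-1)$ forms, and $R$ is a listed set of integer tuples $\boldsymbol v$ with $|v_i|\le\|F_i\|$. The arity $c$ will always be bounded by a constant independent of $k$. Any polynomial-time predicate of the values of $F_1,\dots,F_c$ can therefore be tabulated as a condition in polynomial time.

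**Lemma 10.** *Fix $\ell\ge1$. The following can be done in polynomial time.*

*(a) Write a product of two level-$\ell$ tests as a level-$\ell$ test, and a product of two level-$\ell$ forms as a level-$\ell$ form.*

*(b) Write a level-$\ell$ condition as a level-$\ell$ form.*

*(c) If $\ell\ge2$, write a conjunction of any number of level-$\ell$ tests as a level-$\ell$ test.*

*(d) If $\ell\ge2$, turn $q$ level-$\ell$ conditions on $k$ variables into a level-$\ell$ test on at most $k+q$ variables, which is satisfiable if and only if the conditions are simultaneously satisfiable.*

*Items (a) and (c) also hold for binary expressions.*

*Proof.* (a) Since $|F|\le\|F\|$ and $G$ takes integer values,

$$[F=0]\,[G=0]=\big[F+(\|F\|+1)\,G=0\big].$$

For forms, expand the product and apply this identity to each term.

(b) The condition equals $\sum_{\boldsymbol v\in R}\prod_{i=1}^c[F_i-v_i=0]$. Each product needs $c-1$ applications of (a).

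(c) The conjunction of the tests $[F_i=0]$ is $[\sum_iF_i^2=0]$. Since $\ell-1\ge1$, item (a) makes each $F_i^2$ a level-$(\ell-1)$ form.

(d) If some $R$ is empty, output $[1=0]$. Otherwise, give each condition a new variable $\boldsymbol r$ with domain $R$. Each coordinate $r_i$ is a function of this one variable, and so is a level-0 form. The condition holds if and only if some value of $\boldsymbol r$ satisfies all the tests $[F_i-r_i=0]$. Combine the tests of all conditions by (c). ∎

## Appendix B. Proof of Proposition 5

The problem $\mathrm{WCS}(M_{t,t})$ belongs to $\mathrm{W(Maj)}[t]$ by definition. The proposition therefore follows from the reductions in Lemmas 11, 13 and 14.

**Lemma 11.** *For every fixed $d\ge1$, $\mathrm{WCS}(M_{t,d})$ fpt-reduces to $\mathrm{Zero}(t)$.*

*Proof.* Let the circuit have inputs $y_1,\dots,y_n$. We may assume $1\le k\le n$, since the other cases can be decided directly. Put $c=3^d$.

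**Variables.** For every nonempty $J\subseteq\{1,\dots,k\}$ with $|J|\le c$, create a variable $z_J$ that ranges over the $|J|$-element subsets of $\{1,\dots,n\}$. Call an assignment *consistent* if

$$z_J=\bigcup_{j\in J}z_{\{j\}}\qquad\text{for all }J.$$

Each of these requirements involves at most $c+1$ variables. After numbering the elements of each domain, it is a level-1 condition.

Consistency for $|J|=2$ forces the singletons $z_{\{j\}}$ to be distinct. Their union is then the set of ones of an assignment $\boldsymbol y$ of weight $k$, and every such $\boldsymbol y$ arises in this way. All identities below are asserted for consistent assignments only.

For a nonempty set $A$ of at most $c$ indices, we have

$$\prod_{i\in A}y_i=\sum_{J:\,|J|=|A|}[z_J=A].$$

A Boolean function of at most $c$ inputs is a multilinear polynomial with integer coefficients of absolute value at most $2^c$. It is therefore a level-0 form.

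**Gates.** The *weft of a node* is the largest number of large gates on a path that ends at the node, the node included. The *frontier* of an input or a large gate consists of that node alone. The frontier of a small gate is the union of the frontiers of its predecessors. Every node is a Boolean function of its frontier, which has at most $3^d=c$ members.

We show by induction that every node of weft at most $\ell$ is given by a level-$\ell$ form and, when $\ell\ge1$, also by a level-$\ell$ condition.

For $\ell=0$, the frontier consists of inputs, and the claim was shown above.

Let $\ell\ge1$. An input in the frontier is a level-$(\ell-1)$ form. For a large gate in the frontier, all predecessors have weft at most $\ell-1$. The sum of its incoming wires is thus a level-$(\ell-1)$ form, and this sum determines the value of the gate. So the node is determined by at most $c$ level-$(\ell-1)$ forms, which makes it a level-$\ell$ condition. Lemma 10(b) turns this condition into a form.

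There are $t$ rounds of induction, each of which increases sizes polynomially. The output gate is a level-$t$ condition. Apply Lemma 10(d) to it and the consistency conditions. The resulting test has at most $2^{k+1}$ variables, and it is satisfiable exactly when the circuit accepts an assignment of weight $k$. ∎

A *box* is a function of the form $\prod_{j=1}^k[z_j\in A_j]$. The next lemma provides the nearly uniform covers.

**Lemma 12.** *Let $F_1,\dots,F_m$ be level-0 forms on $k\ge2$ variables, with $m\ge1$, given by an input of size $s$. In time $f(k)s^{O(1)}$, for a computable $f$, one can find a rational $\mu>0$ and sums of boxes $S_1,\dots,S_m$ such that, for all $i$ and $\boldsymbol z$,*

$$\big|S_i(\boldsymbol z)-\mu\,[F_i(\boldsymbol z)\ne0]\big|<\frac{\mu}{2m}.$$

*Proof.* Let $p$ be the least prime that exceeds both $\max_i\|F_i\|$ and $\big(6mk\,(4k)^k\,k!\big)^2$. By Bertrand's postulate, $p$ is at most twice the larger of these two numbers. Put

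$$h=\Big\lfloor\frac{p-1}{k}\Big\rfloor,\qquad I=\{1,\dots,h\}\subseteq\mathbb Z_p,\qquad \rho=(h/p)^k,\qquad \mu=p^3\rho .$$

Since $h\ge(p-k)/k\ge p/(2k)$, we have $\rho\ge(2k)^{-k}$.

Fix $F=F_i$. Collecting terms by variable, write $F(\boldsymbol z)=\sum_jw_j(z_j)$. For $(r,a,b)\in\mathbb Z_p^3$, define in $\mathbb Z_p$

$$u_j=r\,w_j(z_j)+ab^j\quad(1\le j<k),\qquad u_k=r\,w_k(z_k)-a\sum_{j=1}^{k-1}b^j .$$

For a fixed triple, $u_j$ depends only on $z_j$, so $\prod_j[u_j\in I]$ is a box. Let $S_i$ be the sum of these $p^3$ boxes. They can be listed within the stated time. Note that $\sum_ju_j=rF(\boldsymbol z)$ in $\mathbb Z_p$.

**Case $F(\boldsymbol z)=0$.** The $u_j$ sum to zero modulo $p$. Any $k$ members of $I$ have an integer sum between $k$ and $p-1$. Hence no box contains $\boldsymbol z$, and $S_i(\boldsymbol z)=0$.

**Case $F(\boldsymbol z)\ne0$.** Since $p>\|F\|$, the value $F(\boldsymbol z)$ is also nonzero modulo $p$. Let $\omega=e^{2\pi\mathrm i/p}$, and take the Fourier expansion

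$$[u\in I]=\sum_{\xi\in\mathbb Z_p}\gamma_\xi\,\omega^{\xi u}.$$

Then $\gamma_0=h/p$. For $0<|\xi|<p/2$, summing a geometric series gives

$$|\gamma_\xi|\le\frac1{p\,|\sin(\pi\xi/p)|}\le\frac1{2|\xi|}.$$

Consequently $\sum_\xi|\gamma_\xi|\le2+\ln p$. Averaging over uniform $r,a,b$, we obtain

$$p^{-3}S_i(\boldsymbol z)=\sum_{\boldsymbol\xi\in\mathbb Z_p^k}\Big(\prod_j\gamma_{\xi_j}\Big)\;\mathbb E_{r,a,b}\;\omega^{\sum_j\xi_ju_j},$$

where

$$\sum_j\xi_ju_j=r\sum_j\xi_jw_j(z_j)+a\sum_{j=1}^{k-1}(\xi_j-\xi_k)\,b^j .$$

There are three kinds of terms.

- The term $\boldsymbol\xi=\boldsymbol0$ contributes $\rho$.
- If all $\xi_j$ are equal and nonzero, the coefficient of $r$ is $\xi_kF(\boldsymbol z)\ne0$. The expectation is then zero.
- Otherwise, the coefficient of $a$ is a nonzero polynomial in $b$ of degree less than $k$. The average over $a$ vanishes unless $b$ is a root, so the expectation has absolute value at most $k/p$.

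It follows that

$$\big|p^{-3}S_i(\boldsymbol z)-\rho\big|\le\frac kp\,(2+\ln p)^k .$$

The inequality $x^k\le k!\,e^x$, applied to $x=1+\frac12\ln p$, gives $(2+\ln p)^k\le e\,2^kk!\sqrt p$. By the choice of $p$,

$$\frac kp\,(2+\ln p)^k\le\frac{e\,k\,2^kk!}{\sqrt p}<\frac{e}{6m\,(2k)^k}<\frac{\rho}{2m}.$$

Multiplying by $p^3$ completes the proof. ∎

**Lemma 13.** *The problem $\mathrm{Zero}(t)$ fpt-reduces to $\mathrm{Cover}(t)$.*

*Proof.* Adding an unused variable if necessary, assume $k\ge2$. Create a circuit input $y_{j,v}$ for each variable $z_j$ and each value $v$ in its domain. Encode $\boldsymbol z$ by the weight-$k$ assignment $\boldsymbol y^{\boldsymbol z}$ with $y_{j,v}=[z_j=v]$.

A *depth-$\ell$ representation* of a form $F$ consists of coverage circuits $G_1,\dots,G_q$ of depth $\ell$, with repetitions allowed, and rationals $\lambda$ and $\mu>0$, such that

$$\Big|\sum_iG_i(\boldsymbol y^{\boldsymbol z})-\lambda-\mu F(\boldsymbol z)\Big|<\frac\mu2\qquad\text{for all }\boldsymbol z .$$

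Since $F$ takes integer values, a representation gives, for every integer $\tau$,

$$[F(\boldsymbol z)\ge\tau]=\Big[\sum_iG_i(\boldsymbol y^{\boldsymbol z})\ge\big\lceil\lambda+\mu(\tau-\tfrac12)\big\rceil\Big].\tag{1}$$

After truncating its threshold to $\{0,\dots,q+1\}$, the right side is a coverage circuit of depth $\ell+1$. We now construct a depth-$\ell$ representation of any level-$\ell$ form, by induction on $\ell\ge1$.

**Base case.** For a box $B=\prod_j[z_j\in A_j]$, the function $1-B$ is the disjunction of the inputs $y_{j,v}$ with $v\notin A_j$. So $-B$ is a constant plus a disjunction. Splitting by the first coordinate that fails, we also have

$$B=1-\sum_{j=1}^k[z_j\notin A_j]\prod_{i<j}[z_i\in A_i].$$

Each summand is a box, so $B$ is a constant plus $k$ disjunctions. Hence every signed sum of boxes is a constant plus a sum of disjunctions.

Because coefficients are unary, a level-1 form can be written as $F=\sum_{i=1}^m\sigma_i[F_i=0]$ with $\sigma_i=\pm1$. The case $m=0$ is trivial. Otherwise, Lemma 12 gives

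$$\Big|-\sum_i\sigma_iS_i-\mu\Big(F-\sum_i\sigma_i\Big)\Big|<\frac\mu2 .$$

Rewriting $-\sum_i\sigma_iS_i$ as a constant plus a sum of disjunctions yields a depth-1 representation of $F$.

**Inductive case.** A level-$(\ell+1)$ form is a sum of terms $\pm[F=0]$, where $F$ and $-F$ have depth-$\ell$ representations. We have

$$[F=0]=[F\ge0]+[-F\ge0]-1,\qquad -[F=0]=[F\ge1]+[-F\ge1]-1 .$$

By (1), each inequality is computed by a coverage circuit of depth $\ell+1$. This gives a representation with $\mu=1$ and no error.

**The output gate.** Let the given test be $[F=0]=[-F^2\ge0]$. Since $t-1\ge1$, Lemma 10(a) makes $-F^2$ a level-$(t-1)$ form. By (1), we obtain a coverage circuit of depth $t$ that agrees with the test on all encodings. Let its output gate have fan-in $q$ and threshold $\theta\ge0$.

It remains to reject assignments that are not encodings. For each $j$, give the output gate $q+1$ new predecessors, each of which computes $\bigvee_vy_{j,v}$. These values are carried to layer $t-1$ by gates of fan-in and threshold 1. Raise the output threshold to $\theta+k(q+1)$.

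If one of these $k$ disjunctions is false, then the number of true predecessors is at most

$$q+(k-1)(q+1)<k(q+1),$$

and the circuit rejects. An assignment of weight $k$ that satisfies all $k$ disjunctions is an encoding, and on encodings the output has not changed. So the reduction is correct.

The base case takes time $f(k)$ times a polynomial. Each of the boundedly many later steps multiplies the size by a polynomial in the size of the test. ∎

**Lemma 14.** *The problem $\mathrm{Cover}(t)$ fpt-reduces to $\mathrm{WCS}(M_{t,t})$.*

*Proof.* We use the formulation with weight at most $k$, and discard nodes that have no path to the output. Put $K=k+1$ and add a new input $u$. Replace each gate, of fan-in $m$ and threshold $\theta$, by a majority gate that has

- $K$ wires from each original predecessor,
- $\alpha=K(m+1)+1$ wires from $u$, and
- one wire from each of $K(2\theta+1)$ fresh dummy inputs.

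Its fan-in is $2(\alpha+K\theta)-1$. It therefore outputs 1 exactly when at least $\alpha+K\theta$ wires carry 1. The depth is at most $t$, and hence so is the weft.

Consider an assignment of weight $K$. If $u=0$, each gate receives at most $Km+K<\alpha$ ones, and the circuit rejects. If $u=1$, a gate with $s$ true original predecessors receives $Ks+\alpha+\delta$ ones, where $0\le\delta<K$ counts its true dummies. It outputs 1 exactly when $s\ge\theta$. By induction on layers, all gates then take their original values.

An accepted assignment of weight $K$ thus restricts to an accepted assignment of weight at most $k$. Conversely, such an assignment extends to one of weight $K$ by setting $u$ and enough dummies to 1. This is possible because there are at least $K$ dummies. ∎

## Appendix C. Proof of Proposition 6

Let $(C,k)$ be an input of $\mathrm{Cover}(t)$, with circuit inputs $y_1,\dots,y_n$. We first build networks with integer weights, and then make them ternary.

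**Hidden layers.** Each hidden layer has one neuron of value 1 and one of value $|\boldsymbol y|=\sum_iy_i$. In the first layer these are $\operatorname{relu}(1)$ and $\operatorname{relu}(\sum_iy_i)$, and later layers copy them.

For $\ell<t$, we express each gate in layer $\ell$ of $C$ as a difference of two neurons in layer $\ell$. In the first layer we use

$$\bigvee_{i\in A}y_i=1-\operatorname{relu}\Big(1-\sum_{i\in A}y_i\Big).$$

For a later gate, the number $s$ of true predecessors is an integer combination of neurons in the preceding layer, and

$$[s\ge\theta]=\operatorname{relu}(s-\theta+1)-\operatorname{relu}(s-\theta).$$

In the rest of the proof, $s$ and $\theta$ refer to the output gate of $C$.

**The query MCR.** If $C(0^n)=1$, the input is positive by monotonicity, and we output a fixed positive instance. Otherwise we use the output neuron $\operatorname{step}(s-\theta)$. The resulting network $\mathcal M$ computes $C$. Hence $(\mathcal M,0^n,k)$ is positive exactly when $C$ accepts an assignment of weight at most $k$.

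**The query DMSR.** We use the output neuron

$$\operatorname{step}\big(s-\theta+\theta\,(k-|\boldsymbol y|)\big).$$

This network $\mathcal M$ accepts every instance of weight less than $k$, including $0^n$. It agrees with $C$ on instances of weight $k$. A set of exactly $k$ components of $0^n$ can therefore be left undefined if and only if $C$ accepts its indicator vector. A sufficient reason with more undefined components yields one with exactly $k$, by setting the excess components to 0. So $(\mathcal M,0^n,k)$ is equivalent to $(C,k)$.

**Ternary weights.** In both networks the first layer is already ternary. In each later layer, replace every bias by a weight on the constant neuron of the preceding layer. All weights are now integers of absolute value at most some polynomially bounded $L\ge1$.

Replace each hidden neuron by $L$ copies. Replace each connection of weight $w$ that leaves a hidden neuron by $|w|$ connections of weight $\operatorname{sign}(w)$, coming from distinct copies. Do this for every copy of the receiving neuron, and give all absent connections weight 0. Every copy has the value of its original. The new network is ternary, has $t$ layers and polynomial size, and computes the same function. ∎

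## Appendix D. Proof of Proposition 7

Let $(\mathcal M,\boldsymbol x,k)$ be the input, with $n$ features. We may assume $1\le k\le n$. Indeed, $k=0$ is trivial, and if $k>n$ we replace $k$ by $n$ for MCR and answer No for DMSR.

**Scaling.** Let $L$ be a positive common denominator of the weights and biases. Multiply every weight by $L$, and every bias of layer $\ell$ by $L^\ell$. Since ReLU is positively homogeneous, the pre-activations of layer $\ell$ are multiplied by $L^\ell$, and the output is unchanged. All weights and biases are now integers. For an rMLP, take $L$ to be the largest of the denominators $10^e$. The new weights and biases then have polynomial magnitude.

**Choosing features.** Use variables $z_1,\dots,z_k$. Their domain is $\{1,\dots,n\}$ for DMSR and $\{1,\dots,n+k\}$ for MCR, where values above $n$ stand for unused flips. The variables take distinct values exactly when the level-2 test

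$$\Delta=\Big[\sum_{i<j}[z_i-z_j=0]=0\Big]$$

holds. For $J\subseteq\{1,\dots,k\}$, let $\boldsymbol x^J$ be obtained from $\boldsymbol x$ by flipping the components $z_j\le n$ with $j\in J$. When $\Delta$ holds, its components are given by the level-0 forms

$$x^J_i=x_i+(1-2x_i)\sum_{j\in J}[z_j=i].$$

An MCR input is positive exactly when some $\boldsymbol z$ satisfies $\Delta$ and $\mathcal M(\boldsymbol x^{\{1,\dots,k\}})\ne\mathcal M(\boldsymbol x)$. A DMSR input is positive exactly when some $\boldsymbol z$ satisfies $\Delta$ and $\mathcal M(\boldsymbol x^J)=\mathcal M(\boldsymbol x)$ for all $J$.

Let $P_J$ be the pre-activation of the output neuron on $\boldsymbol x^J$. The reduction can compute $\mathcal M(\boldsymbol x)$. Each query therefore asks whether $\Delta$ can be satisfied together with at most $2^k$ inequalities

$$H_J\ge1,\tag{2}$$

where $H_J=P_J+1$ if the required output is 1, and $H_J=-P_J$ if it is 0.

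**Evaluating the network.** For each $J$, the pre-activations of layer $\ell$ are level-$(\ell-1)$ forms. For $\ell=1$ this follows from the formula for $x_i^J$. If $P$ is a level-$(\ell-1)$ form, then

$$\operatorname{relu}(P)=\sum_{v=1}^{\|P\|}v\,[P-v=0]$$

is a level-$\ell$ form. So is every integer affine combination of such expressions, which completes the induction. Each layer increases sizes only polynomially, because the weights have polynomial magnitude.

The inequalities (2) and the test $\Delta$ are thus level-$t$ conditions. Lemma 10(d) combines them into one level-$t$ test on at most $k+2^k+1$ variables. ∎

## Appendix E. Proof of Proposition 8

The following lemma is the decomposition of Hansen and Podolskii [14] in our notation. We include a proof to make the running time explicit.

**Lemma 15.** *Given a binary level-$\ell$ form $P$, one can compute in polynomial time a nonempty list of binary level-$(\ell+1)$ tests whose sum is $[P\ge1]$.*

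*Proof.* Write $P=\sum_{i=1}^ma_iT_i$ with $m\ge1$, adding a zero term if needed. Let $b\ge1$ be least with $2^b>\max_i|a_i|$. For $0\le j\le b$, put

$$P^{(j)}=\sum_i\lfloor a_i/2^j\rfloor\,T_i .$$

Then $P^{(0)}=P$ and $P^{(b)}\le0$. For $j<b$ we also have

$$0\le P^{(j)}-2P^{(j+1)}\le m .$$

In particular, $P^{(j+1)}\ge1$ implies $P^{(j)}\ge1$. So if $P\ge1$, there is exactly one $j<b$ with $P^{(j)}\ge1$ and $P^{(j+1)}\le0$. If $P\le0$, there is none. For such a $j$, the displayed bounds give $P^{(j)}\le m$ and $P^{(j+1)}\ge-m$. Therefore

$$[P\ge1]=\sum_{j=0}^{b-1}\ \sum_{u=1}^{m}\ \sum_{v=-m}^{0}\big[P^{(j)}-u=0\big]\big[P^{(j+1)}-v=0\big].$$

By Lemma 10(a), each product is a single test. ∎

To prove the proposition, scale the network and introduce the variables as in Appendix D. This time let $L$ be the product of all denominators. The resulting integers have polynomially many bits.

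If $P$ is a binary level-$(\ell-1)$ form, then $\operatorname{relu}(P)=P\cdot[P\ge1]$ is a binary level-$\ell$ form, by Lemmas 15 and 10(a). By induction on layers, each $H_J$ in (2) is a binary level-$(t-1)$ form, computable in polynomial time.

One more application of Lemma 15 gives

$$[H_J\ge1]=\sum_{e\in E_J}[F_{J,e}=0],$$

where the $F_{J,e}$ have level $t-1$. Introduce a variable $e_J$ with domain $E_J$. Then $H_J\ge1$ holds exactly when some value of $e_J$ satisfies

$$\Big[\sum_{e\in E_J}[e_J=e]\cdot F_{J,e}=0\Big].$$

Since $t-1\ge1$, Lemma 10(a) makes this a binary level-$t$ test. By Lemma 10(c), the conjunction of these tests with $\Delta$ is a single binary level-$t$ test. It has at most $k+2^k$ variables. ∎

## Appendix F. Proof of Proposition 9

Let $T$ be a binary level-$t$ test on $k$ variables, and let $s$ be the length of the input in bits. There are at most $s^k$ assignments. At most $s$ forms occur in $T$, and each of them satisfies $\|F\|\le2^s$.

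For a prime $p$, we define a unary counterpart of each subexpression, from the bottom up.

- A level-0 test $U$ is unchanged: $U^{\langle p\rangle}=U$.
- A form $F=\sum_ia_iU_i$ becomes $F^{\langle p\rangle}=\sum_i(a_i\bmod p)\,U_i^{\langle p\rangle}$.
- A test $U=[F=0]$ becomes the condition $U^{\langle p\rangle}=[F^{\langle p\rangle}\equiv0\pmod p]$. When a form is needed, we convert this condition by Lemma 10(b).

Levels are preserved. Since $t$ is fixed, the construction takes time polynomial in $s$ and $p$.

Call $p$ *bad for $\boldsymbol z$* if it divides a nonzero value $F(\boldsymbol z)$ of some form $F$ that occurs in $T$. Each such value has at most $s$ prime divisors. So at most $D=s^2$ primes are bad for any given $\boldsymbol z$.

Suppose that $p$ is not bad for $\boldsymbol z$. If the tests in a form $F$ agree with their counterparts at $\boldsymbol z$, then $F^{\langle p\rangle}(\boldsymbol z)\equiv F(\boldsymbol z)\pmod p$. This residue is zero exactly when $F(\boldsymbol z)=0$. By induction on levels,

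$$T^{\langle p\rangle}(\boldsymbol z)=T(\boldsymbol z).\tag{3}$$

Both reductions below list the first $N$ primes for some $N$. This takes time polynomial in $N$, since the $N$-th prime is $O(N\log N)$.

**The randomized reduction.** Let $N$ be the least power of two with $N\ge3(k+1)sD$. Choose $p_0,\dots,p_k$ independently and uniformly among the first $N$ primes. For a fixed $\boldsymbol z$, each of them is bad with probability at most

$$\varepsilon=\frac1{3(k+1)s}.$$

Apply Lemma 10(d) to the level-$t$ conditions $T^{\langle p_0\rangle},\dots,T^{\langle p_k\rangle}$. This produces an input of $\mathrm{Zero}(t)$ with at most $2k+1$ variables.

If $T$ is satisfiable, fix $\boldsymbol z$ with $T(\boldsymbol z)=1$. By (3), all the conditions hold at $\boldsymbol z$ with probability at least $1-(k+1)\varepsilon\ge2/3$.

If $T$ is unsatisfiable, then by (3) an assignment can satisfy all the conditions only if all $k+1$ primes are bad for it. The probability that this happens for some assignment is at most $s^k\varepsilon^{k+1}\le1/3$.

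**The deterministic reduction.** Let $\Pi$ be the set of the first $2D+1$ primes. By (3), on every assignment,

$$T=\Big[\sum_{p\in\Pi}T^{\langle p\rangle}\ge D+1\Big].$$

The right side is a level-$(t+1)$ condition of polynomial size. Lemma 10(d) turns it into an input of $\mathrm{Zero}(t+1)$ with at most $k+1$ variables. ∎

## Appendix G. Proof of Theorem 4

**Item 1.** If the two levels differ, take them as $\mathcal K_1$ and $\mathcal K_2$ and apply Theorem 2. If they coincide, Theorem 2 shows that the query for $t+1$ layers reduces to $Q(\mathrm{rMLP}_t)$. For classes $\mathcal K_1,\mathcal K_2$ as in Definition 1, every problem of $\mathcal K_2$ would then reduce to a problem of $\mathcal K_1$. This gives $\mathcal K_2\subseteq\mathcal K_1$, a contradiction.

**Item 2.** Take $\mathcal K_1=\mathrm{W(Maj)}[t+1]$ and $\mathcal K_2=\mathrm{W(Maj)}[t+2]$. Membership follows from Theorem 3, and hardness from Theorem 2.

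**Item 3.** Take $\mathcal K_2=\mathrm{W(Maj)}[t+1]$. Let $\mathcal K_1$ consist of the problems in $\mathcal K_2$ that have a randomized fpt-reduction to some problem in $\mathrm{W(Maj)}[t]$. This class is closed under fpt-reductions, and by hypothesis it is a proper subclass of $\mathcal K_2$. By Theorems 2 and 3, it contains $Q(\mathrm{MLP}_t)$. By Theorem 2, $Q(\mathrm{Tern}_{t+1})$ is $\mathcal K_2$-hard. ∎
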